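# When Is Distributed Feedback Optimization Scalable? A Convex Criterion and Sharp Communication Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when distributed feedback optimization can run with resources per agent that do not grow with the number $N$ of agents. The plants are linear and uniformly stable, each agent has one input, one output and a local cost, and the output disturbance is an arbitrary constant. Controllers are time-invariant and differentiable at rest, but may have any order and any control graph. Every relative accuracy $\varepsilon$ is attainable with size-independent communication, settling time and overshoot if and only if the steady-state gains are uniformly approximable, in spectral norm, by matrices with bounded absolute row and column sums. A semidefinite program measures this property. When these sums are at most one, $\Theta(\varepsilon^{-2})$ numbers per agent and step are sufficient and, in the worst case for large $N$, necessary. For general gains, $O(\sqrt N)$ numbers give exact convergence. For random gains this order is necessary to reach a fixed small accuracy in size-independent time, even for time-varying controllers that probe the plant.

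**Keywords:** feedback optimization, distributed control, scalability, fundamental limits

## 1 Introduction

Feedback optimization steers a stable plant to an optimal steady state by running a gradient method on measured outputs, so that disturbances need not be known [2]. The measurement replaces the product with the steady-state gain $G$. It does not replace the product with $G^T$, which also appears in the gradient and couples all agents. A distributed controller pays for this second product in communication.

Mehrnoosh and Bianchin [1] combine consensus with local gradient steps and prove linear convergence to a neighborhood of the optimum. Their motivation is scalability. However, each agent measures the whole output and transmits a copy of the whole input, so its traffic grows linearly with $N$; local measurements are left for future work. At the other extreme, Wang et al. [3] remove communication by keeping only the diagonal of $G$, which requires diagonal dominance and leaves a fixed error. Purely local voltage controllers can fail [4]. Scalable designs are known for linear-quadratic control with spatially decaying couplings [5]–[7] and for positive systems [8]. These works give sufficient conditions or study a given architecture. To our knowledge, neither a necessary and sufficient condition for scalable feedback optimization nor a lower bound over all control graphs was available.

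This paper has three main results, all for the plants and local costs of Section 2. First, we characterize scalability under time-invariant controllers by a convex condition on $G$ (Theorem 1). Second, for gains with absolute row and column sums at most one, we show that the worst-case price of accuracy $\varepsilon$ is $\Theta(\varepsilon^{-2})$ numbers per agent and step (Theorem 2). Third, for general gains we show that the price of exactness is $\Theta(\sqrt N)$ (Theorem 3).

The upper bounds combine known ideas: inexact sensitivities [3], [9], Kadison–Singer rounding [10], [11], and two-dimensional matrix-vector multiplication [12]. Spectral sparsification was applied to consensus networks in [13]. The main new work is in the converses. An analytic continuation argument shows that a dense plant cannot make up for a sparse time-invariant controller (Lemma 3). An entropy bound limits what a network can compute with real gains of unlimited size and precision (Lemma 4). It lets us apply the counting method of Carlson et al. [14], devised for sketches with finitely many bits.

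Section 2 states the problem. Section 3 presents the controller, the theorems and their proofs. Section 4 applies the criterion to examples, and Section 5 discusses its limits.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. We let $\|K\|_+$ be the largest absolute row or column sum of $K$, so that $\|K\|\le\|K\|_+$. The letter $c$ denotes positive constants, which may change between occurrences and never depend on $N$.

**Problem Setting.** Consider the plant

$$x^{k+1}=Ax^k+Bu^k+Ew,\qquad y^k=Cx^k+Du^k, \tag{1}$$

where $u^k,y^k\in\mathbb R^N$ and $w$ is constant and unknown. Agent $i$ sets $u_i$ and measures $y_i$. At steady state $y=Gu+d$, where $G=C(I-A)^{-1}B+D$, $H=C(I-A)^{-1}E$ and $d=Hw$.

**Assumption 1.** *For fixed $M\ge1$ and $\rho\in(0,1)$, we have $\|A^k\|\le M\rho^k$ for all $k$ and $\|B\|,\|C\|,\|D\|\le M$. Moreover, $\|G\|\le1$ and $H$ has full row rank.* □

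All plants below satisfy Assumption 1. Every $G$ with $\|G\|\le 1$ occurs, since it is the gain of the *one-step plant* $x^{k+1}=Gu^k+w$, $y^k=x^k$. The agents seek the solution $u^*$ of

$$\min_u\ \Phi(u,Gu+d),\qquad \Phi(u,y)=\sum_{i=1}^N\Phi_i(u_i,y_i). \tag{2}$$

**Assumption 2.** *$\nabla\Phi$ is $L$-Lipschitz, and the objective of (2) is $\mu$-strongly convex in $u$.* □

The *control graph* $\mathcal G_u$ is a directed multigraph on the agents. Each arc carries one real number per step. The *load* is the largest in-degree or out-degree, with multiplicities. The *degree* is the largest number of distinct agents linked to one agent, and is at most twice the load. A *controller* consists of a control graph and local systems

$$u_i^k=h_i(\xi_i^k),\qquad s^k_{\mathrm{out}(i)}=g_i(\xi_i^k,y_i^k),\qquad \xi_i^{k+1}=f_i(\xi_i^k,y_i^k,s^k_{\mathrm{in}(i)}), \tag{3}$$

where $s$ collects the messages and $\xi_i$ has any finite dimension. The graph and the maps may depend on the whole plant and on the costs, but not on $w$. The controller of [1] fits this model, with load at least $N$.

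To make the lower bounds as strong as possible, we judge a controller on a single *test*. The costs are $\Phi_i=\frac12(u_i^2+y_i^2)$, so that

$$u^*=P^*d,\qquad P^*=-(I+G^TG)^{-1}G^T .$$

For these costs we require that the maps (3) vanish at the origin and be differentiable there. The loop starts at rest: $\xi^0=0$ and $x^0=(I-A)^{-1}Ew$.

**Definition 1.** *A controller is $(\varepsilon,T,\Lambda)$-accurate if, in the test and for all $w$ near zero,*

$$\|u^k\|\le\Lambda\|d\|\quad(k\ge0),\qquad \|u^k-u^*\|\le\varepsilon\|d\|\quad(k\ge T).$$

*It is $\varepsilon$-accurate if this holds for some $T,\Lambda$, and exact if it is $\varepsilon$-accurate for every $\varepsilon>0$. A family of plants with common $M,\rho$ is scalable if for every $\varepsilon>0$ there are $b,T,\Lambda$ such that each plant has an $(\varepsilon,T,\Lambda)$-accurate controller of load at most $b$.* □

The definition requires neither internal stability nor bounded gains. The controllers that we construct do much more than pass the test: they are globally exponentially stable under the conditions of Proposition 1.

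## 3 Methodology and Analysis

The centralized controller [2] moves $u$ along $-(\nabla_u\Phi+G^T\nabla_y\Phi)$. We replace $G$ by a matrix $K$ and allow one step for communication:

$$z^{k+1}=K^T\nabla_y\Phi(u^k,y^k),\qquad u^{k+1}=u^k-\eta\big(\nabla_u\Phi(u^k,y^k)+z^k\big). \tag{4}$$

Agent $j$ sends $\partial\Phi_j/\partial y_j$ to agent $i$ whenever $K_{ji}\neq0$. The load is therefore at most the largest number of nonzero entries in a row or column of $K$.

**Proposition 1 (Convergence).** *Let Assumptions 1–2 hold and $\|K-G\|\le\delta\le\mu/(4L)$. There are $\bar\eta,c>0$, depending only on $M,\rho,\mu,L$, with the following property. For $0<\eta\le\bar\eta$, the loop (1), (4) has an equilibrium $(\bar x,\bar u,\bar z)$, and the distance to it at time $k$ is at most $c(1-\eta\mu/8)^k$ times the initial distance. Moreover,*

$$\|\bar u-u^*\|\le\frac{2\delta}{\mu}\,\|\nabla_y\Phi(u^*,Gu^*+d)\| .$$

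*Proof.* Let $\lambda(u)=\nabla_y\Phi(u,Gu+d)$, which is $\sqrt2L$-Lipschitz. Let $\Psi$ be the gradient of the objective of (2) plus $(K-G)^T\lambda$. Then $\Psi$ is $\mu/2$-strongly monotone and $3L$-Lipschitz. It has a unique zero $\bar u$, and $\frac\mu2\|\bar u-u^*\|\le\|\Psi(u^*)\|\le\delta\|\lambda(u^*)\|$.

The norm $|x|=\sup_k\rho^{-k}\|A^kx\|$ satisfies $\|x\|\le|x|\le M\|x\|$ and $|Ax|\le\rho|x|$. Define

$$e_u=\|u-\bar u\|,\qquad e_x=|x-(I-A)^{-1}(Bu+Ew)|,\qquad e_z=\|z-K^T\lambda(u)\| .$$

Write $+$ for the next time and $e=e_u+e_x+e_z$. The step $u^+-u$ differs from $-\eta\Psi(u)$ by at most $c\eta(e_x+e_z)$, so its norm is at most $c\eta e$. For $\eta\le\mu/(18L^2)$ it follows that

$$e_u^+\le(1-\tfrac{\eta\mu}4)e_u+c\eta(e_x+e_z),\qquad e_x^+\le\rho e_x+c\eta e,\qquad e_z^+\le ce_x+c\eta e .$$

Put $e_f=e_x+\theta e_z$ with $\theta=\min\{1,(1-\rho)/(2c)\}$. For some constant $c_1$,

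$$e_u^+\le(1-\tfrac{\eta\mu}4)e_u+c_1\eta e_f,\qquad e_f^+\le\tfrac{1+\rho}2e_f+c_1\eta(e_u+e_f).$$

Hence $V=e_u+\frac{\mu}{8c_1}e_f$ satisfies $V^+\le(1-\eta\mu/8)V$ for small $\eta$. Finally, $V$ is comparable to the distance to the equilibrium. □

In the test, $\mu=L=1$, $\|\lambda(u^*)\|\le\|d\|$, and the initial distance is at most $c\|d\|$. Taking $\eta=\bar\eta$, we obtain for $0<\delta\le1/4$:

$$\|K-G\|\le\delta\ \Longrightarrow\ \text{(4) is }(3\delta,\ c\log(1/\delta),\ c)\text{-accurate}. \tag{5}$$

The quantity that governs scalability is

$$\gamma_\varepsilon(G)=\min\{\|K\|_+:\ \|K-G\|\le\varepsilon\}. \tag{6}$$

This is a semidefinite program. It involves no graph and no controller.

**Theorem 1 (Scalability criterion).** *Let Assumption 1 hold and $0<\varepsilon\le1/10$.*

*(a) For some $K$ with $\|K-G\|\le2\varepsilon$, the controller (4) has load at most $128\,\gamma_\varepsilon(G)^2/\varepsilon^2$ and is $(6\varepsilon,c\log(1/\varepsilon),c)$-accurate, with $c=c(M,\rho)$.*

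*(b) If any controller of degree $\Delta$ is $(\varepsilon,T,\Lambda)$-accurate, then $\gamma_{7\varepsilon}(G)\le2(\Delta+1)^{r/2}$, where $r$ depends only on $\varepsilon,T,\Lambda,M,\rho$.*

*Consequently, a family of plants is scalable if and only if, for every $\varepsilon>0$, $\gamma_\varepsilon(G)$ is bounded over the family.* □

Part (b) allows messages of any length. Thus, if a family is scalable by any means within (3), it is scalable by the one-hop gradient controller (4), with one number per link.

**Theorem 2 (The price of accuracy).** *Let $0<\varepsilon\le1/50$. There are absolute constants $c,c'>0$ such that the following hold.*

*(a) Every plant with $\|G\|_+\le1$ has an $\varepsilon$-accurate controller (4) of load at most $1152\,\varepsilon^{-2}$, with $T$ and $\Lambda$ independent of $N$.*

*(b) If $\log N\ge c'\varepsilon^{-2}\log(1/\varepsilon)$, there is a one-step plant with doubly stochastic $G$ for which every $\varepsilon$-accurate controller has load at least $c\,\varepsilon^{-2}$.*

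*(c) If $N$ is large enough in terms of $\varepsilon,T,\Lambda$, there is such a plant for which every $(\varepsilon,T,\Lambda)$-accurate controller has degree at least $c\,\varepsilon^{-2}$.* □

Part (b) allows arbitrarily slow controllers, and part (c) allows arbitrarily long messages. For this class, convergence only to a neighborhood is therefore unavoidable at bounded load.

**Theorem 3 (The square-root law).**

*(a) Every plant has an exact controller of load at most $2\sqrt N+2$. It realizes (4) with $K=G$, so its convergence rate is independent of $N$.*

*(b) For Lebesgue-almost every $G$ with $\|G\|\le 1$, every exact controller has load at least $\sqrt N-1$.*

*Let $\Sigma$ be a uniformly random $N\times N$ sign matrix, and consider the one-step plant with $G=\Sigma/(15\sqrt N)$. For an absolute $c>0$, the following hold with probability tending to one as $N\to\infty$.*

*(c) Every $10^{-3}$-accurate controller has load at least $c\sqrt{N/\log N}$.*

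*(d) Let the maps (3) and the graph vary with $k$, on a schedule fixed in advance. Suppose that the load is always at most $b$, and that $\|u^T-u^*\|\le10^{-3}\|d\|$ in the test, for some $T\ge 1$ and all $w$ near zero. Then*

$$(b+1)^2\,T^3\log^2(2T)\ge cN. \qquad\square$$

In (c) and (d) the designer knows $\Sigma$. Part (d) covers time multiplexing and signaling through the plant. For bounded $T$ it matches (a).

**Rounding.** We use the following theorem of Kyng, Luh and Song [11, Theorem 1.4]. Let $\chi_a$ be independent, finitely supported real random variables, and let $v_a$ be vectors. Then some outcome satisfies

$$\Big\|\sum_a(\chi_a-\mathbb E\chi_a)v_av_a^T\Big\|\le4\Big\|\sum_a\operatorname{Var}(\chi_a)(v_av_a^T)^2\Big\|^{1/2}. \tag{7}$$

**Lemma 1.** *If $\|W\|_+\le\gamma$, there is $K$ with $\|K-W\|\le\varepsilon$ and at most $128\gamma^2/\varepsilon^2$ nonzero entries in each row and column.*

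*Proof.* If $\gamma<\varepsilon$, take $K=0$. Otherwise let $q=\varepsilon^2/(64\gamma)$. Let $\chi_{ij}$ round $|W_{ij}|$ at random to an adjacent multiple of $q$, preserving the mean. Then $\operatorname{Var}\chi_{ij}\le q|W_{ij}|$.

Let $\sigma_{ij}\in\{\pm1\}$ be the sign of $W_{ij}$, and let $v_{ij}=\operatorname{col}(e_i,\sigma_{ij}e_j)$, where $e_i$ are the coordinate vectors. We have $(v_{ij}v_{ij}^T)^2=2v_{ij}v_{ij}^T$ and $\|\sum|W_{ij}|v_{ij}v_{ij}^T\|_+\le2\gamma$. So the right side of (7) is at most $4\sqrt{4q\gamma}=\varepsilon$.

Set $K_{ij}=\sigma_{ij}\chi_{ij}$ for the outcome in (7). The matrix on the left of (7) has $K-W$ as an off-diagonal block, so $\|K-W\|\le\varepsilon$. Its diagonal entries are the row and column sums of $\chi_{ij}-|W_{ij}|$, so $\|K\|_+\le2\gamma$. Every nonzero entry of $K$ has modulus at least $q$, which gives the count $2\gamma/q$. □

**What every controller computes.** Linearize (3) at the origin. Let $\hat K(\zeta)=\sum_{j\ge1}K_j\zeta^j$ be the resulting rational transfer function from $y$ to $u$, in the delay variable $\zeta$. We say that a matrix has *range* $r$ if its $(i,j)$ entry vanishes whenever $i$ and $j$ are more than $r$ links apart in $\mathcal G_u$, ignoring directions. Messages cross one link per step, so $K_j$ has range $j$.

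**Lemma 2.** *Let a controller be $(\varepsilon,T,\Lambda)$-accurate with $\varepsilon\le1/10$. There is $\zeta_0\in(0,1)$, depending only on $\varepsilon,T,\Lambda,M,\rho$, such that*

$$\|\hat K(\zeta)+G^T\|\le6\varepsilon\qquad\text{for }\zeta\in[\zeta_0,1).$$

*Proof.* In the test, the linearized loop gives $u^k=U_kd$, with $U_0=0$. By the chain rule and the rank of $H$, we have $\|U_k\|\le\Lambda$ for all $k$ and $\|U_k-P^*\|\le\varepsilon$ for $k\ge T$. For $|\zeta|<1$ define

$$\hat G(\zeta)=D+\sum_{j\ge0}CA^jB\zeta^{j+1},\qquad P(\zeta)=(1-\zeta)\sum_kU_k\zeta^k,\qquad S=I+\hat GP. \tag{8}$$

The transforms of $u$ and $y$ are $Pd/(1-\zeta)$ and $Sd/(1-\zeta)$. Hence $P=\hat KS$. For real $\zeta\in(0,1)$,

$$\|P(\zeta)-P^*\|\le\varepsilon+(1-\zeta)T(\Lambda+1),\qquad\|\hat G(\zeta)-G\|\le c(1-\zeta).$$

Let $S^*=I+GP^*=(I+GG^T)^{-1}$. Then $S^*\succeq I/2$ and $P^*+G^TS^*=0$. Choose $\zeta_0$ so that $\|P-P^*\|$ and $\|S-S^*\|$ are at most $1.1\varepsilon$ on $[\zeta_0,1)$. On this interval $\|S^{-1}\|\le1/0.39$, and

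$$\|\hat K+G^T\|=\|(P+G^TS)S^{-1}\|\le2.2\varepsilon/0.39\le6\varepsilon. \qquad\square$$

One cannot simply truncate the series of $\hat K$, because the controller may be unstable in open loop and have poles between $0$ and $\zeta_0$. We pass these poles by following the orthogonal projection onto the graph of $\hat K$, an object familiar from the gap metric [15]. The algebra used below is a version of the uniform Roe algebra [16].

**Lemma 3 (Locality).** *For $\varepsilon\le1/10$ there is $r=r(\varepsilon,T,\Lambda,M,\rho)$ such that, for every $(\varepsilon,T,\Lambda)$-accurate controller, some matrix of range $r$ is within $7\varepsilon$ of $G$.*

*Proof.* Suppose not. For each $n\ge1$, take a plant and a controller with these constants for which the claim fails with $r=n$.

*1) An algebra of local matrices.* Let $\mathcal B$ be the Banach algebra of bounded sequences of matrices, with the supremum norm, whose $n$th term is indexed by the agents of the $n$th example. Let $\mathcal A$ be the closure of the sequences of uniformly bounded range. It is a closed subalgebra that contains $I$ and is invariant under transposition. If $X\in\mathcal A$ is symmetric and $X\succeq cI$, then $X^{-1}\in\mathcal A$ by the Neumann series.

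*2) Small $\zeta$.* The functions (8), taken over all examples, are power series with coefficients in $\mathcal B$ that converge for $|\zeta|<1$. Since $S(0)=I$, the series of $\hat K=PS^{-1}$ converges in $\mathcal B$ near $0$. Its $j$th coefficient has range $j$. Thus $\hat K(\zeta)\in\mathcal A$ for small $\zeta$.

*3) Continuation.* For $\zeta\in(-1,1)$ let $Q=P^TP+S^TS$. Since $S-\hat GP=I$ and $\hat G$ is bounded, $Q\succeq cI$. Therefore

$$X=PQ^{-1}S^T,\qquad Y=SQ^{-1}S^T$$

are real-analytic $\mathcal B$-valued functions on all of $(-1,1)$. Wherever $S$ is invertible,

$$Y=(I+\hat K^T\hat K)^{-1},\qquad X=\hat KY .$$

By steps 1 and 2, $X$ and $Y$ lie in $\mathcal A$ for small $\zeta$. Let $\varphi$ be a continuous linear functional on $\mathcal B$ that vanishes on $\mathcal A$. Then $\varphi(X)$ and $\varphi(Y)$ are real-analytic and vanish near $0$, so they vanish on $(-1,1)$. By the Hahn–Banach theorem, $X(\zeta_0),Y(\zeta_0)\in\mathcal A$.

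*4) Conclusion.* By Lemma 2 and its proof, $S(\zeta_0)$ is invertible in $\mathcal B$ and $\|\hat K(\zeta_0)\|\le2$. So $Y(\zeta_0)\succeq I/5$, and $\hat K(\zeta_0)=XY^{-1}\in\mathcal A$. Hence, for some $r_0$, every term of $-\hat K(\zeta_0)^T$ is within $\varepsilon$ of a matrix of range $r_0$. That matrix is within $7\varepsilon$ of $G$, which contradicts the choice of the examples with $n\ge r_0$. □

*Proof of Theorem 1.* For (a), apply Lemma 1 to a minimizer of (6), and use (5) with $\delta=2\varepsilon$.

For (b), the matrix $K$ of Lemma 3 has $\|K\|\le2$ and at most $(\Delta+1)^r$ nonzero entries in each row and column. By the Cauchy–Schwarz inequality, $\|K\|_+\le2(\Delta+1)^{r/2}$. The final claim follows from (a) and (b). □

**What a network can compute.** A *code* on $\mathcal G_u$ assigns to each agent a matrix that maps $(y_i,s_{\mathrm{in}(i)})$ to $(u_i,s_{\mathrm{out}(i)})$. Let $\theta\in\mathbb R^p$ list the entries of these matrices, and let $v=\operatorname{col}(u,s)\in\mathbb R^n$. The code imposes

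$$v=\Theta_1v+\Theta_2y, \tag{9}$$

where $\Theta_1,\Theta_2$ are linear in $\theta$. If the load is at most $b$, then $n\le N(b+1)$ and $p\le p_0:=N(b+1)^2$. When $I-\Theta_1$ is invertible, (9) gives $u=K_\theta y$, and we call $K_\theta$ a *code matrix*. The negative of a code matrix is a code matrix.

Evaluating the agents' linearized transfer functions at $\zeta$ gives a code, which has $\Theta_1=0$ at $\zeta=0$. So $\hat K(\zeta)$ is a code matrix for all but finitely many real $\zeta$. For $\varepsilon\le1/10$, Lemma 2 now gives:

$$\text{the graph of an }\varepsilon\text{-accurate controller has a code matrix within }6\varepsilon\text{ of }G^T. \tag{10}$$

**Lemma 4 (Entropy of a network).** *Fix a control graph of load at most $b$, and $\delta\in(0,1]$. Let $G_1,\dots,G_m$ have norm at most one and pairwise Frobenius distance at least $\delta\sqrt N$. Suppose that each $G_a^T$ is within $\delta/8$, in spectral norm, of a code matrix $K_a$. Then, for an absolute $c$,*

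$$\log m\le cN(b+1)^2\log\frac{2(b+1)}\delta .$$

*Proof.* Assume $m\ge2$, and put $t=\lceil128\log m/(N\delta^2)\rceil$.

*1) Random projection.* Let $V$ be an $N\times t$ standard Gaussian matrix, and let $X=(G_a-G_{a'})^T$ with $a\ne a'$. Then $\|XV\|_F^2$ is a sum of independent squared standard Gaussians, with weights in $[0,4]$ that total $\omega=t\|X\|_F^2$. For $\tau\ge 0$, the inequality $\log(1+x)\ge x-x^2/2$ gives

$$\mathbb E\,e^{-\tau\|XV\|_F^2}\le e^{(-\tau+4\tau^2)\omega}.$$

With $\tau=1/16$, we get $\Pr[\|XV\|_F^2\le\omega/2]\le e^{-\omega/64}\le m^{-2}$. Also $\|V\|_F^2\le2Nt$ with probability at least $1/2$. So some $V$ satisfies $\|XV\|_F\ge\frac\delta2\|V\|_F>0$ for all pairs. Rescale it so that $\|V\|_F=1$. The points $K_aV$ are then $\delta/4$-separated and have Frobenius norm at most $1+\delta/8$.

*2) Degree.* Let $\mathcal Z\subset\mathbb C^{Nt}$ be the Zariski closure of the image of $\theta\mapsto K_\theta V$, for complex $\theta$ with $\det(I-\Theta_1)\ne0$. It is irreducible, of dimension $q$ with $1\le q\le p$.

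A generic affine subspace of codimension $q$ meets $\mathcal Z$ in $\deg\mathcal Z$ points. Each of them lies in the image and has a fiber of dimension $p-q$. A further $p-q$ generic affine equations on $\theta$ cut each of these fibers in a nonempty finite set. This gives at least $\deg\mathcal Z$ isolated solutions of a square system in $\theta$ and $(v_1,\dots,v_t)$. The system consists of:

- $nt$ equations of bidegree $(1,1)$, namely (9) for each column of $V$;
- $q$ equations of bidegree $(0,1)$;
- $p-q$ equations of bidegree $(1,0)$.

By the multihomogeneous Bézout theorem [17, Ch. 8], the number of isolated solutions is at most the coefficient of $\alpha^p\beta^{nt}$ in $(\alpha+\beta)^{nt}\beta^q\alpha^{p-q}$. Thus

$$\deg\mathcal Z\le\binom{nt}q\le\binom{nt+p_0}{p_0}\le\big(e(1+nt/p_0)\big)^{p_0}.$$

*3) Volume.* We use two classical facts [18, Ch. 3]. Let $\omega_q$ be the volume of the unit ball of $\mathbb C^q$. The $2q$-dimensional volume of $\mathcal Z$ in any ball of radius $R$ is at most $\deg(\mathcal Z)\,\omega_qR^{2q}$. If the center lies on $\mathcal Z$, this volume is at least $\omega_qR^{2q}$.

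The open balls of radius $\delta/8$ around the points $K_aV$ are disjoint and lie in a ball of radius $1+\delta/4$. Hence $m\le\deg(\mathcal Z)(10/\delta)^{2p_0}$.

*4) Combining the bounds.* Put $x=(\log m)/p_0$. Then $nt/p_0\le1+128(b+1)x/\delta^2$, and so

$$x\le1+\log\big(2+128(b+1)x/\delta^2\big)+2\log(10/\delta).$$

If $x\le1$ we are done. Otherwise $\log x\le x/2$ yields $x\le c\log(2(b+1)/\delta)$. □

The bound in Lemma 4 is $O(N)$ for fixed $b$ and $\delta$, whereas choosing the graph provides about $bN\log N$ bits. So for large $N$ it is the wiring that matters, and not the gains.

*Proof of Theorem 2.* Part (a) follows from Lemma 1, with $W=G$ and tolerance $\varepsilon/3$, and from (5). For the lower bounds, let $\ell=\lfloor(48\varepsilon)^{-2}\rfloor\ge1$ and $\delta=\ell^{-1/2}\ge48\varepsilon$. Assume $N\ge(4e^2\ell)^2$.

*1) Many plants.* There are at least $(N/e)^{N\ell}$ tuples of $\ell$ permutation matrices. Let $W,W'$ be the sums of two tuples, and suppose $\|W-W'\|_F^2<N\ell$. The entries are integers, so $\sum|W_{ij}-W'_{ij}|<N\ell$. Hence more than half of the $N\ell$ ones in the second tuple lie in the support of $W$, which has at most $\ell$ entries per row. For given $W$, at most $2^{N\ell}(\ell N)^{N\ell/2}$ tuples have this property. A greedy selection therefore yields at least

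$$\big(N/(4e^2\ell)\big)^{N\ell/2}\ge N^{N\ell/4}$$

doubly stochastic matrices $G=W/\ell$ with pairwise Frobenius distance at least $\delta\sqrt N$.

*2) Part (b).* Suppose that each of these plants has an $\varepsilon$-accurate controller of load at most $b=\lfloor\ell/8\rfloor$. There are at most $N^{Nb}$ such graphs, since each agent lists $b$ recipients and names itself for unused places. So one graph serves at least $N^{N\ell/8}$ of the plants. Since $6\varepsilon\le\delta/8$, (10) and Lemma 4 give $\log N\le c\,\ell\log(2\ell)$. This is false when $c'$ is large enough. Some plant therefore needs load greater than $\ell/8$.

*3) Part (c).* Suppose instead that degree at most $\ell/8$ always suffices. As before, one undirected graph serves at least $N^{N\ell/8}$ plants. Lemma 3 approximates their gains, within $7\varepsilon\le\delta/4$, by matrices in one linear space of dimension at most $N(\ell+1)^r$. In Frobenius norm these matrices are $\delta\sqrt N/2$-separated and bounded by $2\sqrt N$. By volume, there are at most $(9/\delta)^{N(\ell+1)^r}$ of them. This is less than $N^{N\ell/8}$ for large $N$, a contradiction. □

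*Proof of Theorem 3.* (a) We use the layout of [12]. Split the agents into $q=\lfloor\sqrt N\rfloor$ groups of size at most $q+2$. Assign each of the $q^2$ blocks of $G^T$ to a different agent. At every step, that agent receives the matching entries of $\nabla_y\Phi$ and stores their product with its block. It also sends the entries of the previously stored product to the agents that they concern. Agent $i$ obtains $z_i^k$ by adding the $q$ numbers sent to it. The load is at most $2q+2$, and Proposition 1 applies.

(b) By (10), $G^T$ lies in the closure of the code matrices of the controller's graph. This closure is contained in a variety of dimension at most $N(b+1)^2$. It has measure zero if $b<\sqrt N-1$, and there are finitely many such graphs. A similar parameter count appears, for a different model, in [19].

For (c) and (d), recall that $\|\Sigma\|\le3\sqrt N$ with probability tending to one [20]. In that case $\|G\|\le1/5$. We also use Hoeffding's inequality: $m$ random signs agree with a given pattern in at least $3m/4$ places with probability at most $e^{-m/8}$.

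(c) Fix a graph of load at most $b$. Among the $\Sigma$ with $\|\Sigma\|\le3\sqrt N$ that it serves, take a maximal set with pairwise Hamming distance at least $N^2/4$. Lemma 4 applies to this set with $\delta=1/15$, because $6\cdot10^{-3}\le\delta/8$. The Hamming balls of radius $N^2/4$ around its members cover all those $\Sigma$. Summing over graphs, their probability is at most

$$N^{Nb}\exp\big(cN(b+1)^2\log(30(b+1))-N^2/8\big).$$

This tends to zero when $b$ is at most a small multiple of $\sqrt{N/\log N}$.

(d) We hide part of the plant, in the manner of Yao's argument for inversion with advice [21]. Let $\alpha=c_0/\log(2T)$, with $c_0$ a small absolute constant. Fix $b,T$ with $(b+1)^2T^3\le\alpha^2N/2$, and let $j=\lfloor\alpha N/T\rfloor$. Then

$$j\ge\alpha N/(2T),\qquad T^2(b+1)^2\le\alpha j .$$

Condition on all rows of $\Sigma$ except the first $j$, and fix the sequence of graphs.

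*1) A successful controller reveals the hidden rows.* The linearized loop gives $u^T=U_Td$ with $\|U_T-P^*\|\le10^{-3}$. Since $\|P^*+G^T\|\le\|G\|^3$, we have $\|U_T+G^T\|\le0.009$. An entry of $-U_T$ whose sign differs from that of $G^T$ contributes at least $1/(225N)$ to the squared error of its column. So in each column fewer than $N/4$ signs differ. The sign pattern of the first $j$ columns of $-U_T$ thus agrees with the hidden rows in at least $3jN/4$ places.

*2) Few patterns are possible.* Up to time $T$, each linearized agent is a causal linear map with at most $T(b+1)$ inputs and as many outputs. Together these maps have at most $NT^2(b+1)^2\le\alpha jN$ coefficients. In the $j$ experiments $d=e_1,\dots,e_j$, treat the outputs $y_i^k$ with $i\le j$ and $k<T$ as further unknowns. There are $Tj^2\le\alpha jN$ of them.

The $jN$ entries in question are then polynomials of degree at most $2T+1\le 3T$ in at most $2\alpha jN$ unknowns. These polynomials do not depend on the hidden rows. A set of $m$ real polynomials of degree at most $\nu$ in $p$ variables, with $2\le p\le m$, has at most $(50\nu m/p)^p$ sign patterns [22, Theorem 6.2.1]. Here this is at most

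$$(75T/\alpha)^{2\alpha jN}\le e^{jN/32}$$

for all $T\ge 1$, if $c_0$ is small enough.

*3) Union bound.* For large $N$ we have $j\ge\sqrt N$, because $T\le N^{1/3}$. Also $bT\le\sqrt j$. The number of graph sequences is therefore at most $N^{NbT}\le e^{jN/32}$. The probability that some pattern agrees with the hidden rows as in step 1 is at most

$$e^{jN/32}\,e^{jN/32}\,e^{-jN/8}\le e^{-N/16}.$$

Summing over the at most $N^2$ pairs $(b,T)$ proves (d), with $c=c_0^2/2$. □

## 4 Examples

In this section, each family satisfies Assumption 1 with common constants.

**Sparse system graphs.** Suppose that $A,B,C,D$ have boundedly many nonzero entries in each row and column. Truncating $G=D+\sum_kCA^kB$ bounds $\gamma_\varepsilon(G)$, so the family is scalable.

**Dense positive plants.** If $G\ge0$ has bounded row and column sums, the family is scalable. No spatial decay or diagonal dominance is needed. This includes every doubly stochastic gain, and in particular the all-to-all coupling $\mathbf 1\mathbf 1^T/N$.

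**A decaying plant that is not scalable.** For odd $N$, let $G$ be the real circulant matrix with eigenvalues $\mathrm i\operatorname{sgn}(l)$, $|l|<N/2$. Its entries are at most the inverse of the distance on the ring.

Because (6) is convex, averaging over cyclic shifts shows that it has a circulant minimizer, with coefficients $\kappa_n$. Comparing imaginary parts of eigenvalues gives

$$\sum_n\kappa_n\sin(2\pi nl/N)\ge1-\varepsilon\qquad(1\le l<N/2).$$

Divide by $l$, sum over $l$, and use the classical bound $|\sum_{l\le m}\sin(l\vartheta)/l|\le2$. The result is

$$\gamma_\varepsilon(G)\ge\tfrac{1-\varepsilon}2\log(N/2).$$

By Theorem 1, no choice of control graphs makes this family scalable.

**Hadamard plants.** Let $G$ be orthogonal with entries $\pm N^{-1/2}$. If $\|K-G\|\le\varepsilon$, then $(1-\varepsilon)N\le\operatorname{tr}(G^TK)\le\sqrt N\|K\|_+$. So $\gamma_\varepsilon(G)\ge(1-\varepsilon)\sqrt N$. For fixed $\varepsilon\le1/10$, $T$ and $\Lambda$, the degree must grow as a power of $N$.

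This example also shows why Theorem 1 assumes time invariance. If $G$ is symmetric, agents with a clock can perturb the input of the one-step plant along $\nabla_y\Phi$ and read $G^T\nabla_y\Phi$ from the output. Theorem 3(d) shows that, for random gains, no device of this kind restores scalability.

## 5 Conclusions

For uniformly stable linear plants with local measurements and local costs, scalability under time-invariant controllers is equivalent to the boundedness of the convex quantity $\gamma_\varepsilon(G)$ for every $\varepsilon$. The worst-case communication per agent is $\Theta(\varepsilon^{-2})$ when $\|G\|_+\le1$. For general gains, exact convergence costs $\Theta(\sqrt N)$.

These results have limits. The lower bounds require differentiability at rest and an error proportional to the disturbance, so they do not cover quantized controllers. The exponent $r$ in Theorem 1(b) is not explicit. Theorem 2(b) needs $N$ exponentially large in $\varepsilon^{-2}\log(1/\varepsilon)$. The upper bounds use $G$ offline, and we claim only the existence of the rounding in Lemma 1. It remains open whether the factor $T^3$ in Theorem 3(d) is optimal, and how the criterion extends to nonlinear plants.
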